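\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Singletons by Second Moments\\ Windowed Backoff without Chernoff Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Calvert, and Young showed that when $N$ balls are thrown uniformly into $B$ bins and $|B-N|\ge\sqrt N$, the probability that several given bins each hold exactly one ball is at most the product of the individual probabilities. They used this, with Chernoff bounds, to bound the makespan of four windowed backoff algorithms on a batch of $n$ packets with probability $1-O(1/n)$. We give short, self-contained proofs of both results. The first reduces to one application of the AM--GM inequality. The second needs no tail bound beyond Chebyshev's inequality, because the fraction of packets that fail in a window of $w$ slots has variance at most $2/w$, however many packets there are.
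\end{abstract}

\section{Introduction}

When many devices share a communication channel, simultaneous transmissions collide. A backoff algorithm tells each device when to try again, and a basic question is how long it takes until everyone has been heard. Bender et al.~\cite{BFHKL} answered this question for several such algorithms, and Zhou, Calvert, and Young~\cite{ZCY} proposed a more accessible analysis. This note simplifies the proofs of the two main theorems of~\cite{ZCY}.

\medskip
\noindent{\bf Formal Model.} A \defn{batch} of $n$ packets is present at time zero. Time is divided into \defn{slots}, which are grouped into consecutive \defn{windows} whose sizes are fixed in advance by the algorithm. In a window, the remaining packets choose one slot each, uniformly and independently. A packet that is alone in its slot \defn{succeeds} and departs; the others \defn{fail} and go on to the next window. The \defn{makespan} is the number of slots up to and including the last success. We write $\lg$ for $\log_2$.

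\medskip
\noindent{\bf Background.} A window is a balls-in-bins experiment, and its successes are the \defn{singletons}, the bins holding exactly one ball. The obstacle to counting them is that bins are dependent. Bender et al.\ handle this with delay sequences. Zhou et al.\ prove a correlation inequality for singletons, apply Chernoff bounds, and show that every window in a suitable range behaves as expected.

\medskip
\noindent{\bf Our Goal.} We want an analysis that uses only means and variances. Two observations make this possible. First, the \emph{fraction} of packets that fail in a window of size $w$ has variance at most $2/w$, whether the window is overloaded or nearly empty. Second, we do not need every window to behave as expected. The number of packets never grows, so an unlucky window can be skipped. Chebyshev's inequality is too weak to exclude one unlucky window with probability $1-O(1/n)$, but it is strong enough to exclude two.

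\medskip
\noindent{\bf Benefits of Our Approach.} The makespan analysis in~\cite{ZCY} requires the correlation inequality, a Chernoff bound for dependent variables, and three inductions. It changes method when the number of packets passes $n^{7/10}$ and again at $n^{2/5}$, and it must avoid windows whose size is close to the number of packets. Here, one covariance calculation and one induction follow the process down to the last packet, and serve all four algorithms.

This route also avoids a gap. The analysis in~\cite{ZCY} uses a lower-tail Chernoff bound that does not follow from Property~\ref{prop} below; Appendix~\ref{app:tail} gives a counterexample to that implication.

\subsection{Our Results}

The correlation inequality concerns the following form of negative dependence (see~\cite{DR}).

\begin{property}\label{prop}
Indicator random variables $X_1,\dots,X_B$ have this property if, for every $S\subseteq\{1,\dots,B\}$,
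\[
\Pr[X_j=1\text{ for all }j\in S]\le\prod_{j\in S}\Pr[X_j=1].
\]
\end{property}

\noindent We prove the next two statements, which correspond to Theorems 1 and 2 of~\cite{ZCY}.

\begin{theorem}\label{thm:corr}
Throw $N$ balls independently and uniformly into $B$ bins, and let $I_j$ indicate that bin $j$ is a singleton. If $|B-N|\ge\sqrt N$, then $I_1,\dots,I_B$ have Property~\ref{prop}.
\end{theorem}

The four algorithms are \textsc{Fixed Backoff} (FB), \textsc{Binary Exponential Backoff} (BEB), \textsc{Log-Log Backoff} (LLB), and \textsc{Sawtooth Backoff} (STB). Their window sizes are listed in Section~\ref{sec:algs}.

\begin{theorem}\label{thm:make}
On a batch of $n$ packets, each of the following holds with probability $1-O(1/n)$.
\begin{itemize}
\item FB with window size $w\ge n$ has makespan at most $w(\lg\lg n+15)$. For $w=\lceil n+\sqrt n\,\rceil$, this is $n\lg\lg n+O(n)$.
\item BEB has makespan at most $512\,n\lg n$.
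\item LLB has makespan $O(n\lg\lg n/\lg\lg\lg n)$.
\item STB has makespan $O(n)$.
\end{itemize}
\end{theorem}

In~\cite{ZCY}, the FB bound is stated for windows of size at least $n+\sqrt n$, while the proof counts slots for size $n+\sqrt n$. We make the dependence on $w$ explicit, and Appendix~\ref{app:fb} shows that it is necessary. The proofs of the two theorems are independent of each other and of the appendix.

\subsection{Related Work}

\noindent{\bf Dependencies and Balls-in-Bins.} Moment calculations for occupancy counts are classical~\cite{KSC}, and Lemma~\ref{lem:var} is a calculation of this kind. Exponential tail bounds for singletons can be obtained from Poisson approximation~\cite{MU}, negative association~\cite{DR,BBO}, size-biased couplings~\cite{GG}, or Azuma's inequality (see~\cite{HP} for a recent example). We need none of these tools.

Our proof of Theorem~\ref{thm:corr} keeps the plan of~\cite{ZCY}: condition on a singleton, and show that deleting one ball and one bin does not raise the singleton probability. That comparison is their Lemma~1, proved by a change of variables and a binomial expansion. The simplification is to recognize it as an instance of AM--GM.

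\medskip
\noindent{\bf Backoff Algorithms.} The asymptotic bounds for FB, BEB, and LLB are due to Bender et al.~\cite{BFHKL}. The sawtooth schedule goes back to~\cite{GL,GT}; Fern\'andez Anta, Mosteiro, and Mu\~noz~\cite{FMM} analyze a version of it by Poisson approximation and Chernoff bounds. See~\cite{survey} for a survey.

Several ingredients below are borrowed. Repeated squaring of the load is the standard source of $\lg\lg n$ bounds, as in~\cite{ABKU,ZCY}. Our division of the LLB analysis into two parts follows~\cite{ZCY}. Lemma~4 of~\cite{ZCY} multiplies polynomially small error probabilities over several windows to dispose of the last few packets. Our contribution is to apply that idea to the whole execution, together with a variance bound that is uniform in the number of packets.

\section{Analysis for Property~\ref{prop}}

With $N$ balls and $B$ bins, a given bin is a singleton with probability $p(N,B)=N(B-1)^{N-1}/B^N$, where $0^0=1$.

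\begin{proof}[Proof of Theorem~\ref{thm:corr}]
We induct on $s=|S|$, for all pairs with $(B-N)^2\ge N$ at once. The cases $s\le1$ and $s>N$ are trivial, so assume $2\le s\le\min\{N,B\}$. Given that one specified bin of $S$ is a singleton, and given the ball it holds, the other $N-1$ balls are independent and uniform over the other $B-1$ bins. The pair $(N-1,B-1)$ still satisfies the hypothesis, so
\[
\Pr[I_j=1\text{ for all }j\in S]\le p(N,B)\,p(N-1,B-1)^{s-1}.
\]
It therefore suffices to show that
\[
\frac{p(N-1,B-1)}{p(N,B)}=\frac{(B^2-B^2/N)\,(B^2-2B)^{N-2}}{(B-1)^{2(N-1)}}
\]
is at most $1$. The numerator is a product of $N-1$ nonnegative factors whose sum is
\[
B^2-\frac{B^2}{N}+(N-2)(B^2-2B)=(N-1)(B-1)^2-\frac{(B-N)^2-N}{N}.
\]
Their mean is thus at most $(B-1)^2$, and by AM--GM their product is at most $(B-1)^{2(N-1)}$.
\end{proof}

\section{Bounding Remaining Packets}

Consider a window with $w\ge2$ slots that starts with $m\ge1$ packets and ends with $m'$. Each packet fails with probability
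\[
f=1-(1-1/w)^{m-1}\le m/w,
\]
where the inequality is a union bound over the other packets.

\begin{lemma}\label{lem:var}
The fraction $m'/m$ has mean $f$ and variance at most $2/w$.
\end{lemma}

\begin{proof}
Let $Y_i$ indicate that packet $i$ succeeds, and put $r=1-1/w$. Then $E[Y_i]=1-f=r^{m-1}$, which gives the mean, and $\Var(Y_i)\le f\le m/w$. Two packets both succeed exactly when they choose different slots and all other packets avoid those two slots. Since $1-2/w\le r^2$, for $i\ne j$ we have
\[
\Cov(Y_i,Y_j)=r(1-2/w)^{m-2}-r^{2m-2}\le r^{2m-3}(1-r)\le 1/w.
\]
Hence $\Var(m')=\Var(\sum_iY_i)\le m\cdot m/w+m(m-1)/w\le 2m^2/w$.
\end{proof}

From now on $n$ is sufficiently large, and
\[
\eps=n^{-1/5}/4,\qquad L=\lfloor\lg\lg n\rfloor+4.
\]
Call a window \defn{bad} if $m'>m(f+\eps)$, and \defn{good} otherwise. We let the schedule of windows continue after the last success, and count windows with no packets as good. Using $f\le m/w$, and then $m\le n$ and $(1-1/w)^w\ge1/4$, we see that a good window satisfies both
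\begin{align}
m'&\le m\,(m/w+\eps),\label{eq:light}\\
m'&\le m\,(1-4^{-n/w}+\eps).\label{eq:heavy}
\end{align}

\begin{lemma}\label{lem:bad}
Fix in advance at most $\lg n$ windows, each of size at least $n/\lg n$. With probability $1-O(1/n)$, at most one of them is bad.
\end{lemma}

\begin{proof}
Condition on everything that happens before one of these windows. By Lemma~\ref{lem:var} and Chebyshev's inequality, the window is bad with probability at most $2/(\eps^2w)\le q$, where $q=32\,n^{-3/5}\lg n$. As this holds for every history, two given windows are both bad with probability at most $q^2$. A union bound over pairs gives $q^2\lg^2n=O(n^{-6/5}\lg^4n)=O(1/n)$.
\end{proof}

\noindent The rest of the proof of Theorem~\ref{thm:make} is deterministic.

\section{Inductive Argument}

The \defn{load} of a window is $m/w$. By~\eqref{eq:light}, good windows roughly square a small load until it reaches $\eps$. After that, each one multiplies the number of packets by at most $2\eps$, so five more are enough.

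\begin{lemma}\label{lem:finish}
Take $L$ good windows in order of time, not necessarily consecutive, each at least half as large as the one before. If the first has load at most $1/8$, then no packet remains after the last.
\end{lemma}

\begin{proof}
Number these windows $0,\dots,L-1$. Let window $i$ have size $w_i$ and start with $m_i$ packets, and let $m_L$ packets remain after the last. We claim that
\[
m_i/w_i\le d_i:=\max\{2^{-2^i}/4,\ \eps\}\qquad(0\le i<L).
\]
This holds for $i=0$. If it holds for $i$, then~\eqref{eq:light} gives $m_{i+1}\le2d_im_i$, since any intervening windows can only remove packets. For $i+1<L$, it follows that $m_{i+1}/w_{i+1}\le4d_i^2\le d_{i+1}$, proving the claim.

For the five indices $L-5\le i<L$ we have $2^i>(\lg n)/4$, so $d_i=\eps$. Therefore $m_L\le(2\eps)^5n=1/32$, and $m_L=0$.
\end{proof}

\section{Bounding Makespan}

\subsection{Describing the Backoff Algorithms}\label{sec:algs}

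Each algorithm is determined by its sequence of window sizes.
\begin{itemize}
\item FB uses one size $w$ throughout.
\item BEB uses the sizes $1,2,4,\dots$, once each.
\item LLB uses, for $v=4,8,16,\dots$, a \defn{plateau} of $\lceil\lg\lg v\rceil$ windows of size $v$.
\item STB uses, for $v=1,2,4,\dots$, a \defn{run} of windows of sizes $v,v/2,\dots,1$.\footnote{If an additional window of size $v$ precedes each run, only the constant in the final slot count changes.}
\end{itemize}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:make}]
For each algorithm we fix $O(L)$ windows, all of size at least $n/\lg n$. By Lemma~\ref{lem:bad}, we may assume that at most one of them is bad.

\medskip
\noindent{\bf FB.} Fix the first $L+11$ windows. Since $w\ge n$, inequality~\eqref{eq:heavy} shows that each good window multiplies the number of packets by at most $3/4+\eps\le4/5$. After ten good windows the load is at most $(4/5)^{10}<1/8$, and Lemma~\ref{lem:finish} applies to the next $L$ good windows. The makespan is at most $(L+11)w\le w(\lg\lg n+15)$.

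\medskip
\noindent{\bf BEB.} Let $w$ be the power of two with $8n\le w<16n$, and fix the $L+1$ windows of sizes $w,2w,\dots,2^Lw$. All have load at most $1/8$, and Lemma~\ref{lem:finish} applies to $L$ good ones among them. The makespan is less than $2^{L+1}w\le(32\lg n)(16n)=512\,n\lg n$.

\medskip
\noindent{\bf STB.} With the same $w$, fix the first $L$ windows in each of the two runs that begin with sizes $w$ and $2w$. These have size at least $w/2^{L-1}\ge n/\lg n$. In one of the two runs all $L$ are good, and Lemma~\ref{lem:finish} applies to them. A run beginning with size $v$ has fewer than $2v$ slots, so the makespan is less than $8w<128n$.

\medskip
\noindent{\bf LLB.} Put $\ell=\lg\lg n$, and let $w$ be the power of two with $4n/\lg\ell\le w<8n/\lg\ell$. For large $n$ we have $\sqrt n\le n/\lg n\le w\le n/4$. The three plateaus of sizes $w,2w,4w$ therefore contain at least $3(\ell-1)\ge2L+1$ windows; fix the first $2L+1$.

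Since $4^{-n/w}\ge1/\sqrt\ell\ge2\eps$, inequality~\eqref{eq:heavy} shows that each good one multiplies the number of packets by at most $1-1/(2\sqrt\ell)$. After $L\ge\ell$ good windows, the number of packets is at most
\[
ne^{-\sqrt\ell/2}\le\frac{n}{2\lg\ell}\le\frac w8,
\]
and Lemma~\ref{lem:finish} applies to the next $L$ good windows. Every plateau up to size $4w$ has at most $\ell+1$ windows, so the makespan is at most $8w(\ell+1)=O(n\lg\lg n/\lg\lg\lg n)$.
\end{proof}

\section{Summary and Future Work}

The singleton inequality of Zhou et al.\ follows from AM--GM, and the makespan bounds for a batch follow from Chebyshev's inequality once a single bad window is tolerated. Within a window, the makespan argument uses only the probabilities that one packet, or a pair of packets, succeeds. It would be interesting to see whether this helps when slot choices have limited independence, or when packets have different lengths.

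\appendix
\section*{Appendix}

\section{Lower Tails and Property~\ref{prop}}\label{app:tail}

Theorem~3 of~\cite{ZCY} asserts that a sum $X$ of indicators with Property~\ref{prop} satisfies $\Pr[X<(1-\delta)E[X]]\le\exp(-\delta^2E[X]/2)$ for $0<\delta<1$. The supporting argument bounds $E[e^{\lambda X}]$ by comparing power series coefficientwise. This is valid for $\lambda\ge0$ and gives the upper tail, but the lower tail needs $\lambda<0$.

For a counterexample, take $2k-1$ indicators. With probability $1/(2k)$ set all of them to $0$; otherwise set a uniformly random $k$ of them to $1$ and the rest to $0$. For $1\le s\le k$, any $s$ specified indicators all equal $1$ with probability
\[
\frac12\prod_{i=1}^{s-1}\frac{k-i}{2k-1-i}\le2^{-s},
\]
with equality at $s=1$. For $s>k$ the probability is $0$. Thus Property~\ref{prop} holds and $E[X]=k-1/2$, yet $\Pr[X=0]=1/(2k)$ is not exponentially small in $k$. This example concerns only the general implication; it says nothing against the concentration of singletons.

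\section{The Window Size in Fixed Backoff}\label{app:fb}

Let FB use $w=cn$ for a constant $c>1$. By Lemma~\ref{lem:var} and Chebyshev's inequality, with probability $1-o(1)$ none of the first $L$ windows has $m'<m(f-\eps)$. Assume this event. Whenever the load $x=m/w$ is at least $8\eps$, we have $2\le m\le w$, and so $f\ge1-e^{-(m-1)/w}\ge x/4$. The next load is then at least $x^2/8$. By induction, the load after $i$ windows is at least $8(8c)^{-2^i}$ for as long as $(8c)^{-2^i}\ge\eps$, that is, up to $i=\lg\lg n-O(1)$. The makespan is therefore at least $cn\lg\lg n-O(n)$, so the factor $w$ in Theorem~\ref{thm:make} cannot be replaced by $n$ for such windows.

\end{document}
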